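# In-context Additive Regression Requires Polynomial Size with Linear Attention but Not with Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a transformer must be to escape the curse of dimensionality in context. Given $n$ examples of a sum of $d\ge2$ univariate $\alpha$-Hölder functions, the minimax mean squared error has order $n^{-2\alpha/(2\alpha+1)}$. We show that a pretrained softmax transformer with $O(\log^2n)$ parameters attains this rate. With linear attention, no transformer having $n^{o(1)}$ parameters, and weights and hidden states bounded by $\exp(n^{o(1)})$, improves on the exponent $2\alpha/(2\alpha+d)$ of the unstructured problem, however it is trained. For $\alpha>1/2$ and polylogarithmic depth, $n^{2\alpha/(2\alpha+1)^2}$ parameters are necessary and sufficient for linear attention to reach the minimax rate, up to logarithmic factors. When also $d=2$, we determine the whole trade-off between risk and model size.

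## 1 Introduction

A pretrained transformer can read a table of labelled examples and predict a new label in one forward pass. This form of in-context learning (ICL) now competes with the best general-purpose methods for tabular data (Hollmann et al., 2025). Much of its theory replaces softmax attention by linear attention, which is easier to analyse and runs in time linear in the number of examples. It is therefore important to know whether anything statistical is lost.

For unstructured smooth regression, nothing is lost. Ching et al. (2026) showed that linear attention with $\Theta(\log n)$ parameters attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for $\alpha$-Hölder functions of $d$ covariates. This rate is slow unless $d$ is small, and they propose exploiting low-dimensional structure as a next step.

The classical structure of this kind is additivity. Suppose that the price of a house is a function of its floor area plus a function of its age. Every house with the same area as the query is then informative, and the optimal error falls to the univariate rate (Stone, 1985). To use such a house, however, one must first remove the effect of its age by comparing it with other houses of that age. The examples must therefore consult one another as well as the query. We show that this requirement separates the two attention mechanisms.

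### 1.1 Related Work

Optimal or nearly optimal ICL rates are known for Besov classes (Kim et al., 2024; Anato et al., 2026), for covariates on manifolds (Shen et al., 2025; Seo and Kim, 2026) and for tasks of unknown difficulty (Ma et al., 2025). The statistical lower bounds in this literature apply to all estimators, so they do not say how large a transformer must be.

Limitations of linear attention in regression have been proved for a single layer (Collins et al., 2024) and for networks without feed-forward layers (Sun et al., 2025). Closest in method are Sanford et al. (2024), who use communication complexity to separate deep kernelised attention from softmax attention on a worst-case combinatorial task. Such reductions do not carry over directly to independent examples, because a party holding half of the sample can attain the minimax rate alone.

We borrow several ideas. Correlated perturbations of a design density and a regression function appear in Robins et al. (2009). Lemma A.2(b) is a form of the gap-Hamming lower bound (Chakrabarti and Regev, 2012; Hadar et al., 2019; Girish et al., 2023), for which we include a short proof. Using part of a sample as masking noise recalls Balle et al. (2019). Our estimators combine backfitting (Buja et al., 1989) with Monte Carlo variance reduction (Bakhvalov, 1959; Heinrich and Mathé, 1993).

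### 1.2 Contribution

Our main result, Theorem 3.1, is a lower bound for deep linear-attention transformers with feed-forward layers, in which every token may attend to the query. At subpolynomial size, additivity does not improve their rate exponent at all. This remains true when all tasks share one covariate distribution (Theorem 3.2). Softmax attention attains the univariate rate at polylogarithmic size (Theorem 3.3).

We also identify the size at which linear attention catches up (Theorem 3.4 and Corollary 3.5). It is polynomially smaller than the number of coefficients in a rate-optimal additive spline fit. For Lipschitz components, these quantities are $n^{2/9}$ and $n^{1/3}$ respectively.

The main technical idea is to divide the *intensity* of the sample between two parties, so that neither holds a sample from the task.

### 1.3 Overview

Section 2 defines the model, Section 3 states the results and Section 4 outlines the arguments. Full proofs are in the appendices.

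### 1.4 Notation

We write $r_k:=n^{-2\alpha/(2\alpha+k)}$, $t_+:=\max(t,0)$ and $p:=\lceil\alpha\rceil-1$. The class $\mathcal H(\alpha,M)$ consists of functions $[0,1]\to[-M,M]$ whose $p$th derivative is $(\alpha-p)$-Hölder with constant $M$. Positive constants $c,C$ may change between appearances and depend only on $d,\alpha,M,c_X,C_X$. Throughout, $n$ exceeds a constant of this kind.

## 2 Problem Set-up

### 2.1 Data Generating Mechanism

Fix $d\ge2$, $\alpha,M>0$ and $0<c_X<1<C_X$. A *task* is a distribution of $(X,Y)$ on $[0,1]^d\times[-1,1]$ under which $X$ has a density with values in $[c_X,C_X]$ and
$$m(x):=\mathbb E(Y\mid X=x)=\sum_{j=1}^dm_j(x_j),\qquad m_j\in\mathcal H(\alpha,M).$$
A sequence is generated by drawing a task from a distribution $\Pi$, and then $n+1$ independent pairs from that task. The first $n$ pairs form the context $\mathcal D_n$. Unlike in Ching et al. (2026), the covariate and noise distributions may vary with the task, as they do between real tables.

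### 2.2 Empirical and Population Risk

The excess risk of a predictor $g$ is
$$\mathcal E_\Pi(g):=\mathbb E\{g(\mathcal D_n,X_{n+1})-m(X_{n+1})\}^2.$$
Given a class $\mathcal F$ and $\Gamma$ independent pretraining sequences, $\hat g_\Gamma\in\mathcal F$ minimises the average of $\{Y_{n+1}-g(\mathcal D_n,X_{n+1})\}^2$ over those sequences.

### 2.3 Transformer Class

**Definition 2.1 (Transformer).** The input $\mathbf Z\in\mathbb R^{(n+1)\times d_e}$ has a row $(X_i,Y_i,0,\ldots,0)$ for each example and a query row $(X_{n+1},0,\ldots,0,1)$. A block first applies one of the maps
$$\mathbf Z\mapsto\mathbf Z+\mathbf{ZQ}(\mathbf{ZK})^\top\mathbf{ZV},\qquad
\mathbf Z\mapsto\mathbf Z+\operatorname{softmax}\bigl(\mathbf{ZQ}(\mathbf{ZK})^\top\bigr)\mathbf{ZV}.$$
It then applies $z\mapsto z+\mathbf W_2\operatorname{ReLU}(\mathbf W_1z+b_1)+b_2$, with hidden width $d_{\rm ffn}$, to each row, and clips all entries to $[-B,B]$. After $L$ blocks, the prediction is entry $(n+1,d+1)$, clipped to $[-1,1]$. All parameters lie in $[-B,B]$, where $B\ge1$.

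We write $\mathcal F_{\rm lin}$ and $\mathcal F_{\rm soft}$ for the two classes, and $W\asymp Ld_e(d_e+d_{\rm ffn})$ for the number of parameters.

The class $\mathcal F_{\rm lin}$ is that of Ching et al. (2026) with hidden states clipped, a device also used by Bai et al. (2023) and Anato et al. (2026). Our lower bounds depend on $B$ only through $\log B$. They also apply to unclipped networks whose hidden states stay in $[-B,B]$.

### 2.4 Communication Cost

**Definition 2.2 (Cost).** Let $g$ be symmetric in the examples. We say that $g$ can be *evaluated to accuracy $\varepsilon$ with $b$ bits* if, for each query and each division of the indices $1,\ldots,n$ between Alice and Bob, a deterministic protocol exchanging at most $b$ bits always outputs a value within $\varepsilon$ of $g$. Each party sees the query and its own examples, and the output is a function of the messages and the query. When $\varepsilon=n^{-2}$, we say that $g$ has *cost at most $b$*.

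By Lemma A.1, every $g\in\mathcal F_{\rm lin}$ has cost at most
$$C(Ld_e)^2\log(nBd_ed_{\rm ffn}).\tag{1}$$
Any symmetric network whose tokens interact only through a few fixed-point sums also has small cost, however complicated its tokenwise maps are. Examples include deep sets and kernelised attention with few features.

## 3 Main Results

**Theorem 3.1.** *There is a task distribution $\Pi_n$ such that, for every $b\ge1$, every predictor $g$ of cost at most $b$ satisfies*
$$\mathcal E_{\Pi_n}(g)\ge c\max\Bigl\{r_1,\ \frac{r_2\,b^{-(2\alpha+1)/(2\alpha+2)}}{\log^Cn},\ \frac{r_d\,b^{-8d}}{\log^Cn}\Bigr\}.$$

The predictor may depend on $\Pi_n$, so no amount of pretraining avoids this bound. If $W$ and $\log B$ are $n^{o(1)}$, then (1) and the third term give
$$\inf_{g\in\mathcal F_{\rm lin}}\mathcal E_{\Pi_n}(g)\ge n^{-2\alpha/(2\alpha+d)-o(1)}.$$
Local polynomial regression already achieves this exponent without using additivity. The next result shows that the obstruction remains when the covariate distribution is available during pretraining.

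**Theorem 3.2.** *For each class $\mathcal F_{\rm lin}$, there is a distribution $\Pi$ on tasks with one common covariate density such that*
$$\inf_{g\in\mathcal F_{\rm lin}}\mathcal E_\Pi(g)\ge c\,r_d\,\{W\log(nB)\}^{-C}.$$

Softmax attention has no such limitation.

**Theorem 3.3.** *There is an integer constant $C_0$ with the following property. Take $\mathcal F=\mathcal F_{\rm soft}$ with $d_e=d_{\rm ffn}=C_0$, $L=\lceil C_0\log^2n\rceil$ and $B=n^{C_0}$. For every $\Pi$ and every $\Gamma\ge r_1^{-1}\log^5n$,*
$$\mathbb E\,\mathcal E_\Pi(\hat g_\Gamma)\le Cr_1.$$

For linear attention, accuracy can be bought with width. For $1\le S\le n$, define
$$r(S):=\max\bigl\{r_1,\ r_d\,S^{-(d-1)(2\alpha+1)/(2\alpha+d)}\bigr\}.$$

**Theorem 3.4.** *Let $\alpha>1/2$. There is a constant $C_0$ with the following property. Take $\mathcal F=\mathcal F_{\rm lin}$ with $d_e=d_{\rm ffn}=\lceil C_0\sqrt S\rceil$, $L=\lceil C_0\log^3n\rceil$ and $B=n^{C_0}$. For every $\Pi$ and every $\Gamma\ge r(S)^{-1}S\log^7n$,*
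$$\mathbb E\,\mathcal E_\Pi(\hat g_\Gamma)\le Cr(S).$$

**Corollary 3.5.** *Let $\alpha>1/2$, and consider linear-attention transformers with $L$ and $\log B$ polylogarithmic in $n$. The following hold up to logarithmic factors.*

*(a) For every $d\ge2$, the number of parameters necessary and sufficient to attain risk $O(r_1)$ for every $\Pi$ is $n^{2\alpha/(2\alpha+1)^2}$.*

*(b) For $d=2$ and $C\log^3n\le W\le n$, the best risk that $W$ parameters can guarantee for every $\Pi$ is*
$$\max\bigl\{n^{-2\alpha/(2\alpha+1)},\ n^{-\alpha/(\alpha+1)}\,W^{-(2\alpha+1)/(2\alpha+2)}\bigr\}.$$

Without the restriction on depth, (1) and the same theorems give the threshold $n^{\alpha/(2\alpha+1)^2}$ for the product $Ld_e$, again up to logarithmic factors.

## 4 Proof Sketches

Take $d=2$. The signal is a bump of height $\delta\asymp h^\alpha$ in $m_1$, on a strip of width $h$. The component $m_2$ has bumps of height $\tau\asymp w^\alpha$ and width $w$, with random signs. Within the strip, we correlate the design density with these signs at a level slightly above $\delta/\tau$. This shifts the average response by more than the signal does.

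We conceal the correlation under a Gaussian perturbation of the density. Bob generates examples from an intensity carrying this perturbation, and Alice generates the rest. Detecting the correlation then costs about $(\tau/\delta)^2$ bits. Bob does not know $m_2$, so his responses have the wrong mean, but sampling noise absorbs the discrepancy when $nhw\tau^2\lesssim1$. These two relations give the second term in Theorem 3.1.

For general $d$, we repeat the concealment through the subsets of $\{2,\ldots,d\}$. Sampling noise is then needed only on cells that are small in every coordinate, which gives the exponent $2\alpha/(2\alpha+d)$.

For the upper bounds, backfitting requires only averages over examples that share a bin. One softmax head computes these for any number of bins, whereas linear attention of width $\sqrt S$ handles $S$ bins. A fit with $S$ bins leaves a residual of size $S^{-\alpha}$. We estimate its effect on the other coordinates from $S$ randomly chosen fine bins, leaving an error of size $S^{-\alpha-1/2}$. Equating this with $\sqrt{r_1}$ gives the threshold in Corollary 3.5.

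## 5 Summary

Additive regression can be learned in context at the minimax rate by softmax transformers of polylogarithmic size. Linear attention needs polynomial size, with an exponent that we have determined for $\alpha>1/2$.

We have not determined this exponent for $\alpha\le1/2$, or the optimal risk at intermediate sizes for $d\ge3$. Our lower bounds also do not cover order-dependent recurrent models, or unclipped networks that compute with exponentially large hidden states.

## Appendix A. Two-party Protocols

**Lemma A.1.** *Let $R:=nBd_ed_{\rm ffn}$ and $\varepsilon\in(0,1)$.*

*(a) Each $g\in\mathcal F_{\rm lin}$ can be evaluated to accuracy $\varepsilon$ with $CLd_e^2\{L\log R+\log(1/\varepsilon)\}$ bits.*

*(b) Each of $\mathcal F_{\rm lin}$ and $\mathcal F_{\rm soft}$ contains an $\varepsilon$-cover of itself in supremum norm, with log-cardinality at most $CW\{L\log R+\log(1/\varepsilon)\}$.*

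*Proof.* On inputs with entries in $[-B,B]$, a block is $R^C$-Lipschitz in the maximum norm, jointly in its input and parameters. Clipping keeps every input in this range. The prediction is thus $R^{CL}$-Lipschitz in the parameters, and a parameter grid proves (b).

For (a), linear attention multiplies each row by $\mathbf I+\mathbf{QK}^\top(\mathbf Z^\top\mathbf Z)\mathbf V$. The matrix $\mathbf Z^\top\mathbf Z$ is a sum of contributions from Alice, Bob and the query. In each block, both parties announce their contributions to accuracy $\varepsilon R^{-C'L}$, and then update their own rows and the query row. Errors grow by at most a factor $R^C$ per block, so a large constant $C'$ suffices. There are $2Ld_e^2$ announced numbers, each bounded by $nB^2$. ∎

A $b$-bit protocol partitions the pairs of inputs into at most $2^b$ rectangles, and its output is constant on each. We regard private randomness as part of the inputs.

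**Lemma A.2.** *Suppose that the two inputs are independent. Let $Z\in\mathbb R^k$ be a function of Alice's input, and $G\sim N(0,I_k)$ a function of Bob's. Let $F\in[-1,1]$ be the output of a $b$-bit protocol, where $b\ge2$.*

*(a) If $\|\langle Z,v\rangle\|_{L^q}\le q^{3/2}\|v\|_2$ for all $v$ and all $q\ge2$, then*
$$|\mathbb E(F\langle Z,G\rangle)|\le4b^2(\mathbb E|F|+2^{-b}).$$

*(b) If $Z\sim N(0,I_k)$, or if $Z$ is uniform on $\{-1,1\}^k$, then $|\mathbb E(F\langle Z,G\rangle)|\le3\sqrt b$.*

*Proof.* For a rectangle $A\times A'$ of probability $\pi>0$, put $\mu:=\mathbb E(Z\mid A)$ and $\mu':=\mathbb E(G\mid A')$. Summing over rectangles,
$$\mathbb E(F\langle Z,G\rangle)=\sum\pi F\langle\mu,\mu'\rangle.$$

(a) Hölder's inequality with $q=b$ gives $\|\mu\|_2\le b^{3/2}\mathbb P(A)^{-1/b}$ and $\|\mu'\|_2\le b^{1/2}\mathbb P(A')^{-1/b}$. Now use $\pi^{1-1/b}\le4(\pi+4^{-b})$.

(b) Suppose first that $Z$ is Gaussian. Let $\Delta:=\operatorname{Cov}(Z\mid A)-I$, $\Delta':=\operatorname{Cov}(G\mid A')-I$ and $\chi(t):=t-\log(1+t)$. The law of $Z$ given $A$ has relative entropy at most $\log\{1/\mathbb P(A)\}$ with respect to $N(0,I)$. Since Gaussians maximise entropy for a given covariance,
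$$\|\mu\|_2^2+\operatorname{tr}\chi(\Delta)\le2\log\{1/\mathbb P(A)\},$$
and likewise for $A'$.

For $s,t>-1$ we have $-st\le4\chi(s)+4\chi(t)$. Indeed, $\chi(s)\ge\min(s,s^2)/4$ for $s\ge0$, while $\chi(t)\ge t^2/2$ for $t\le0$. The squared inner products of two orthonormal bases form a doubly stochastic matrix. Diagonalising $\Delta$ and $\Delta'$ therefore gives
$$-\operatorname{tr}(\Delta\Delta')\le4\operatorname{tr}\chi(\Delta)+4\operatorname{tr}\chi(\Delta').$$
By independence, $\mathbb E\operatorname{tr}\{(ZZ^\top-I)(GG^\top-I)\}=0$. Expanding this over rectangles and using $\Delta,\Delta'\succeq-I$, we obtain
$$\sum\pi\langle\mu,\mu'\rangle^2
=-\sum\pi\bigl\{\operatorname{tr}(\Delta\Delta')+\mu^\top\Delta'\mu+\mu'^\top\Delta\mu'\bigr\}
\le8\sum\pi\log\frac1\pi\le8b\log2.$$
Cauchy–Schwarz gives the bound $\sqrt{8b\log2}$.

If $Z$ consists of signs, multiply its coordinates by independent half-normal variables that the protocol ignores. The result is standard Gaussian, and the expectation is multiplied by $\mathbb E|N(0,1)|>0.79$. ∎

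## Appendix B. Gaussian Noise within a Poisson Sample

In Appendices B and C, $\lambda\ge\log n$ is a parameter. A quantity is *negligible* if it is at most $C\exp(-c\lambda^{3/2})$. Multiplication by a fixed power of $n$ preserves negligibility.

Fix a probability measure $\mu$ and $\Lambda\ge1$. For bounded complex $u$, define a complex measure on finite point configurations by
$$\operatorname{Poi}(u):=e^{-\Lambda\int u\,d\mu}\sum_{k\ge0}\frac{(\Lambda u\mu)^{\otimes k}}{k!}.$$
For $u\ge0$, this is the law of a Poisson process with intensity $\Lambda u\mu$. In general it has mass one and total variation $\exp\{\Lambda\int(|u|-\operatorname{Re}u)\,d\mu\}$. Writing $*$ for superposition, we have $\operatorname{Poi}(u)*\operatorname{Poi}(v)=\operatorname{Poi}(u+v)$.

**Lemma B.1.** *Let $\gamma:=\sum_lG_le_l$ have at most $C$ terms, where the $G_l$ are independent standard Gaussians and the $e_l$ are real functions bounded by one. If $t>0$ and $t^2\Lambda\le\lambda^{-5}$, then there is a probability law $\nu$ such that*
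$$\bigl\|\operatorname{Poi}(u)-\nu*\mathbb E\operatorname{Poi}\bigl((u-\tfrac14+t\gamma)_+\bigr)\bigr\|_{\rm TV}$$
*is negligible, uniformly over bounded $u\ge1/2$.*

*Proof.* Let $\gamma'$ be an independent copy of $\gamma$. The coefficients of $\gamma+i\gamma'$ are rotation invariant in $\mathbb C$. The measure $\operatorname{Poi}(u+t\gamma+it\gamma')$ is entire in these coefficients, with at most exponential growth. The mean value property therefore gives
$$\operatorname{Poi}(u)=\nu_0*\nu_1,\qquad\nu_0:=\mathbb E\operatorname{Poi}(\tfrac14+it\gamma'),\quad\nu_1:=\mathbb E\operatorname{Poi}(u-\tfrac14+t\gamma).$$

For $a\ge1/4$ and real $s$, we have $|a+s|-(a+s)\le2s^2$. Hence the measure averaged in $\nu_1$ has total variation at most $\exp(2\lambda^{-5}\|\gamma\|_\infty^2)$, which has bounded second moment. Taking the positive part of its intensity changes it only on the negligible event $t\|\gamma\|_\infty>1/4$. By Cauchy–Schwarz, the change in $\nu_1$ is negligible.

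The measure $\nu_0$ is real by symmetry. The density of $\operatorname{Poi}(1/4+it\gamma')$ with respect to $\operatorname{Poi}(1/4)$, at a configuration $(z_k)$, is
$$D=\exp\Bigl(-i\Lambda t\int\gamma'\,d\mu\Bigr)\prod_k\{1+4it\gamma'(z_k)\}.$$
Thus $\mathbb E|D|^2\le\mathbb E\exp(4\lambda^{-5}\|\gamma'\|_\infty^2)\le C$. An argument of $D$ is
$$\vartheta:=\sum_k\arctan\{4t\gamma'(z_k)\}-\Lambda t\int\gamma'\,d\mu.$$
Outside a negligible event, $\|\gamma'\|_\infty\le\lambda$. Given such a $\gamma'$, the summands are bounded by $4\lambda^{-3/2}$, the variance of $\vartheta$ is at most $4\lambda^{-3}$, and its mean is $O(\lambda^{-9/2})$. Bernstein's inequality shows that $\mathbb P(|\vartheta|>1)$ is negligible. So is the negative part of $\nu_0$, whose mass is at most $\mathbb E(|D|\mathbf 1_{\{|\vartheta|>1\}})$. Take $\nu$ to be the normalised positive part of $\nu_0$. ∎

## Appendix C. Hard Task Distributions

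### C.1 Construction

Fix $d_0\in\{2,d\}$ and $Q\ge1$. Put $J:=\{2,\ldots,d_0\}$ and $\rho_*:=\lambda^{-5}Q^{-(2d_0-3)}$. Define $h_*,w_*$ by $(h_*/w_*)^\alpha=\rho_*$ and $nh_*w_*^{2\alpha+d_0-1}=1$, so that
$$h_*^{2\alpha}=r_{d_0}\,\rho_*^{2-2/(2\alpha+d_0)}.\tag{2}$$
We assume in this appendix that
$$h_*^{2\alpha}\ge r_1,\tag{3}$$
which implies $h_*\le w_*\le n^{-c}$ and $\lambda^5\le n$. For a small constant $c_0$, set
$$h:=\lceil1/h_*\rceil^{-1},\quad w:=\lceil1/w_*\rceil^{-1},\quad\delta:=c_0h^\alpha,\quad\tau:=c_0w^\alpha,\quad\rho:=\delta/\tau\le2^\alpha\rho_*.$$

A *strip* $T$ is a level set of $\lfloor x_1/h\rfloor$. Write $k_j(x):=\lfloor x_j/w\rfloor$, and divide each strip into *cells* on which $(k_j)_{j\in J}$ is constant. With $\Lambda:=4nhw^{d_0-1}$, we have $\Lambda\ge1$ and $\tau^2\Lambda\le1$. In particular, there are at most $4n$ cells.

Choose smooth $\psi_0,\phi_0:\mathbb R\to[0,1]$, supported in $(0,1)$ and $(-1,2)$, and equal to one on $[1/4,3/4]$ and $[0,1]$ respectively. With braces denoting fractional parts, put $\psi(x):=\psi_0(\{x_1/h\})$ and $\phi_{j,i}(x):=\phi_0(\{x_j/w\}-i)$. Thus $\phi_{j,0}=1$. For independent uniform signs $\theta_T$ and $a_{j,k}$, define
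$$m_1:=\delta\theta_T\psi\ \text{ on }T,\qquad m_j:=\tau\sum_{i=-1}^1a_{j,k_j+i}\,\phi_{j,i}\quad(j\in J).\tag{4}$$
Any remaining components are zero. Since $m_j(x_j)=\tau\sum_ka_{j,k}\phi_0(x_j/w-k)$, a small $c_0$ ensures that all components lie in $\mathcal H(\alpha,M)$ and that $|m|\le1/4$.

For $A\subseteq J$, a *field of type $(A,q)$* on a strip is a function
$$\sum_{k,e}c_{k,e}\,\mathbf 1\{(k_j(x))_{j\in A}=k\}\,e(x),$$
where $e$ ranges over the formal monomials of degree at most $q$ in $\psi$ and the $\phi_{j,\pm1}$. We always keep track of the coefficients, so linear independence is not needed. The field is *standard* if its coefficients are independent standard Gaussians.

Independently on each strip, draw standard fields $\eta_A$ of type $(A,|A|+1)$ for $A\subsetneq J$, and $\xi_A$ of type $(A,|A|)$ for $A\ne\emptyset$. For $A\subsetneq J$, let $j(A):=\min(J\setminus A)$ and $R_A(x):=a_{j(A),k_{j(A)}(x)}$. Define the amplitudes
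$$s_A:=\lambda^{-3}Q^{1-2|J\setminus A|}\ \ (A\ne J),\qquad s_J:=\lambda^{-3},\qquad s'_A:=\lambda^{-3}Q^{-2|J\setminus A|},$$
and put
$$f:=1+\sum_{A\subsetneq J}s_A\eta_AR_A+\sum_{A\ne\emptyset}s'_A\xi_A.$$
Outside a negligible event, all coefficients are bounded by $\lambda$ and $f=1+O(\lambda^{-2})$. The task then has covariate density $f/\int f$. On the exceptional event, use the uniform density. Responses take values $\pm1$, with conditional mean $m$.

### C.2 Concealing the Signal

**Proposition C.1.** *Let $\mathcal T$ be a non-empty set of at most $\lambda$ strips. There is another joint law $\mathbb P^*$ for $(a,\theta,\mathcal D_n)$ with the following properties.*

*(i) There is a $\sigma$-field determining $(a,\mathcal D_n)$, given which the $\theta_T$, $T\in\mathcal T$, are independent. Outside a negligible event, their conditional means are bounded in absolute value by $C/\lambda$.*

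*(ii) Let $F(a,\theta,\mathcal D_n)\in[0,1]$ be symmetric in the examples. Suppose that it can be evaluated to accuracy $\varepsilon$ with $b\ge\lambda$ bits when Alice also knows $(a,\theta)$. If $Q=\lambda b^2$, then*
$$\mathbb EF\le e^{C|\mathcal T|/\lambda}\,\mathbb E^*F+C(\sqrt n\,\varepsilon+e^{-\lambda}).$$
*If instead $d_0=2$, $|\mathcal T|=1$ and $Q=\lambda\sqrt b$, then*
$$\mathbb EF\le\mathbb E^*F+C(\sqrt n\,\varepsilon+\lambda^{-1}).$$

*Proof.* We transform the experiment conditionally on $\theta$, and average over $\theta$ at the end.

**Step 1: Poisson sampling.** We measure intensities relative to $4n$ times the uniform law on $[0,1]^d\times\{-1,1\}$. Up to negligible error, $\mathcal D_n$ is a uniformly chosen set of $n$ points from a Poisson process with intensity $f(x)\{1+ym(x)\}$.

Apply Lemma B.1 on each cell of each $T\in\mathcal T$, with $t=s_J\tau$. Up to negligible error, this process is the superposition of an independent configuration $\omega_0$ and a Poisson process with intensity $u_+$, where
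$$u=f(1+ym)-\tfrac14+s_J\tau y\eta_J\quad\text{on each }T\in\mathcal T.$$
Here $\eta_J$ is a new standard field of type $(J,|J|+1)$. Elsewhere, $u=f(1+ym)$.

For any $u$, let $\Psi(u)$ be the conditional mean of $F$, given $u,a,\theta$, when $n$ points are chosen uniformly from this superposition. If there are too few points, we use a fixed default context.

On $T\in\mathcal T$, write
$$u=\tfrac34+ym+\sum_{A\subseteq J}s_A\tau y\eta_A+\sum_{A\ne\emptyset}s'_A\xi_A+\sum_{A\subsetneq J}E_A+\sum_{A\ne\emptyset}E'_A,\tag{5}$$
where
$$E_A:=s_A\eta_A\{R_A+y(R_Am-\tau)\},\qquad E'_A:=s'_Ay\xi_Am.$$
We call the terms in the first two sums *masks*.

Expand $m$ using (4). In $E_A$, the summand of $m_{j(A)}$ with $i=0$ cancels $-\tau$. What remains is a bounded number of *pieces* with the following structure.

- Each piece of $E_A$ is a field of the type of $\xi_{A'}$, or $\tau y$ times a field of the type of $\eta_{A'}$, for some $A'\supsetneq A$.
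- Each piece of $E'_A$ is $\tau y$ times a field of the type of $\eta_{A'}$, for some $A'\supseteq A$.
- The coefficient vector of a piece is $s_AZ$ or $s'_AZ$ respectively, possibly multiplied by $\rho\theta_T$. The non-zero coordinates of $Z$ are distinct monomials, each a product of one Gaussian coefficient and at most two distinct signs $a_{j,k}$.

These monomials are orthonormal. Hypercontractivity for multilinear polynomials in independent signs and Gaussians (O'Donnell, 2014, Chapters 9 and 11) gives
$$\|\langle Z,v\rangle\|_{L^q}\le q^{3/2}\|v\|_2\qquad(q\ge2).\tag{6}$$

**Step 2: Deleting one piece.** Suppose that the standard coefficient vector $G$ of a mask occurs nowhere else in $u$. Suppose also that a piece has the effect of replacing $G$ by $G+\beta Z$, with $|\beta|\le C/Q$. Let $u_t$ be obtained by multiplying the piece by $t\in[0,1]$, and let $H(t):=\mathbb E\Psi(u_t)$. Differentiating the Gaussian density gives
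$$H'(t)=\beta\,\mathbb E\{\Psi(u_t)\langle Z,G\rangle\}.\tag{7}$$

Give $G$ to Bob, and all other variables to Alice. Bob draws a Poisson process on $T$ whose intensity is $1/8$ plus the mask. Alice draws one with the remainder of $u_t$ as its intensity, and adds $\omega_0$. Each takes a positive part if necessary. Their inputs are independent.

At every stage below, outside a negligible event, each mask is uniformly $o(1)$ and $u_t\ge1/2-o(1)$. Both intensities are then non-negative, so the union of the two samples has the required law.

Bob announces his number of points, aborting on the negligible event that it exceeds $2n$. Alice draws and announces the hypergeometric number of her points that belong to a uniform $n$-subset of the union. Each party subsamples accordingly, and they evaluate $F$. This takes at most $Cb$ bits and gives an output $\tilde F\in[0,1]$. Since $\mathbb E\langle Z,G\rangle^2\le Cn$, (7) and Cauchy–Schwarz yield
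$$|H'(t)|\le\frac CQ\bigl\{|\mathbb E(\tilde F\langle Z,G\rangle)|+\varepsilon'\bigr\},\qquad\varepsilon':=\sqrt n\,\varepsilon+e^{-\lambda}.\tag{8}$$

When $Q=\lambda b^2$, (6) and Lemma A.2(a) give $|H'|\le C(H+\varepsilon')/\lambda$. The deletion therefore changes $H+\varepsilon'$ by a factor of at most $e^{C/\lambda}$.

**Step 3: The order of deletion.** We treat the strips in turn. First delete the piece of $E'_J$ coming from $m_1$, using the mask $\eta_J$. Here $|\beta|=\rho\le C/Q$.

The fields $\xi_J$ and $\eta_J$ now occur only through
$$s_J\bigl[\xi_J+\tau y\{\xi_J(m-m_1)/\tau+\eta_J\}\bigr].$$
If their coefficient vectors are $G_1,G_2$, then the two fields in this expression have coefficients $(G_1,DG_1+G_2)$. The matrix $D$ depends only on $a$, and is a sum of $3|J|$ signed coordinate injections. The map $(G_1,G_2)\mapsto(G_1,DG_1+G_2)$ and its inverse thus have norm at most $3d$. Given $a$, the resulting covariance lies between $(3d)^{-2}I$ and $(3d)^2I$.

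Without changing the law of $(a,u)$, we may therefore replace these coefficients by
$$(3d)^{-1}(G_1',G_2')+G_3.$$
Here $(G_1',G_2')$ is standard Gaussian and independent of everything else. The vector $G_3$ is conditionally Gaussian, with bounded covariance depending only on $a$. We keep the terms involving $G_3$. The vectors $G_1',G_2'$ supply new masks indexed by $J$, with amplitudes divided by $3d$, and they occur nowhere else.

Next, for $q=|J|-1,\ldots,0$, delete all pieces of the $E_A$ with $|A|=q$, and then all pieces of the $E'_A$ with $|A|=q$. Each mask that is needed has already had its own error term removed, so its coefficients occur nowhere else. By the definition of the amplitudes, $|\beta|\le C/Q$ each time.

There are $O(|\mathcal T|)$ deletions. Let $\mathbb P^*$ be the final experiment. Step 2 gives the first assertion of (ii).

If $d_0=2$, the only deletions are the first one and those for $E_\emptyset$. In the first, the non-zero coordinates of $Z$ are independent standard Gaussians. Split the others further according to the boundedly many coefficients of $\eta_\emptyset$. Apart from zero coordinates, each $Z$ is then one standard Gaussian times $(a_{2,k})_k$, $(a_{2,k}a_{2,k+1})_k$ or $(a_{2,k}a_{2,k-1})_k$. Each of these vectors consists of independent uniform signs. Condition on the Gaussian factor and apply Lemma A.2(b) in (8). This gives $|H'|\le C(\sqrt b+\varepsilon')/Q$, and hence the second assertion.

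**Step 4: The final experiment.** Under $\mathbb P^*$, the sign $\theta_T$ enters $u$ only through
$$\tau y\psi\,(\rho\theta_T+s_\emptyset c_T).$$
Here $c_T$ is the coefficient of $\psi$ in $\eta_\emptyset$, which occurs nowhere else. Condition on the variables $O_T:=c_T+\rho\theta_T/s_\emptyset$, and on all randomness other than the pairs $(\theta_T,c_T)_{T\in\mathcal T}$. The signs are conditionally independent, with means $\tanh(\rho O_T/s_\emptyset)$. Since $\rho/s_\emptyset\le C\lambda^{-2}$, this proves (i). ∎

## Appendix D. Approximation Theory

### D.1 Subsampled Backfitting

Fix a dyadic cube $\mathcal C$ of side $\ell$, and put $N:=n\ell^d$. Divide each side into $S$ coarse bins, and each coarse bin into $U$ fine bins. Write $K:=SU$ and $h:=\ell/K$.

Let $V_j$ consist of the functions of $x_j$ that are polynomials of degree at most $p$ on each fine bin, and let $V:=\sum_jV_j$. Write $\|\cdot\|$ for the $L^2$ norm under the uniform law on $\mathcal C$, and
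$$\|v\|_n^2:=N^{-1}\sum_{i:X_i\in\mathcal C}v(X_i)^2.$$
The empirical projections onto $V_j$ and $V$ are $P_j$ and $P$.

By centring all but one component, every $v\in V$ can be written as $\sum_jv_j$ with $\sum_j\|v_j\|^2=\|v\|^2$. In particular, $\|v\|_\infty^2\le CK\|v\|^2$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that, with probability at least $1-CKe^{-cN/K}$,
$$c\|v\|\le\|v\|_n\le C\|v\|\qquad(v\in V).\tag{9}$$
On this event, the Gram matrix of the rescaled monomials in each fine bin, divided by $N/K$, has eigenvalues in $[c,C]$. Hence
$$|P_jv(x)|\le C\frac KN\sum|v(X_i)|,\tag{10}$$
where the sum is over examples in $\mathcal C$ whose $j$th coordinate shares a fine bin with $x_j$.

The scalar Chernoff inequality also shows that, with probability at least $1-CK^2e^{-cN/K^2}$,
$$\text{any two fine bins in different coordinates share at most }CN/K^2\text{ examples in }\mathcal C.\tag{11}$$

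Backfitting starts from zero and cycles through the updates $v_j\leftarrow P_j(Y-\sum_{k\ne j}v_k)$. Each update applies $I-P_j$ to the error $PY-\sum_kv_k$.

**Lemma D.1.** *On (9), the operator $(I-P_d)\cdots(I-P_1)$ has norm at most $1-c$ on $(V,\|\cdot\|_n)$. The same holds for the coarse spaces.*

*Proof.* Put $v^0:=v$ and $v^j:=(I-P_j)v^{j-1}$. Then
$$\Delta:=\|v\|_n^2-\|v^d\|_n^2=\sum_j\|v^j-v^{j-1}\|_n^2.$$
For the decomposition of $v$ above, $v^j$ is orthogonal to $v_j$. Thus
$$\|v\|_n^2=\sum_j\langle v-v^j,v_j\rangle_n\le\sqrt{d\Delta}\sum_j\|v_j\|_n\le C\sqrt\Delta\,\|v\|_n.$$
This gives $\Delta\ge c\|v\|_n^2$. ∎

Taylor's theorem provides an element of $V$ uniformly within $Ch^\alpha$ of $m$. Also, $\dim V\le CK$ and the conditional noise variances are at most one. Therefore, conditionally on covariates satisfying (9),
$$\mathbb E\|PY-m\|^2\le C(h^{2\alpha}+K/N).\tag{12}$$

To subsample, draw $\beta,\beta'$ independently and uniformly from $[0,1]$. In coarse bin number $s$, select fine bin number $\lfloor U\{\beta s+\beta'\}\rfloor$. These selections are uniform and pairwise independent. Let $\mathsf M$ multiply a function by $U$ on the selected bins and by zero elsewhere. Define an estimator $\hat m$ as follows.

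1. Run $\lceil C\log n\rceil$ cycles of backfitting on the coarse spaces, obtaining a fit $m^0$.
2. Starting from zero, run $t_0:=\lceil C\log S\rceil$ cycles of
$$v_j\leftarrow P_j\Bigl(Y-m^0-\sum_{k\ne j}\tilde v_k\Bigr),\qquad\tilde v_j\leftarrow\mathsf Mv_j,$$
with a fresh $\mathsf M$ at each update.
3. Return $\hat m:=m^0+\sum_jv_j$.

**Lemma D.2.** *If $S$ exceeds a constant then, conditionally on covariates satisfying (9) and (11),*
$$\mathbb E\|\hat m-m\|^2\le C\{h^{2\alpha}+K/N+S^{-1}(\ell/S)^{2\alpha}\}.$$

*Proof.* Let $v\in V_k$, let $I$ be a fine bin in coordinate $k$, and let $j\ne k$. By (9)–(11),
$$\|P_j(v\mathbf 1_I)\|_\infty\le CK^{-1}\|v\mathbf 1_I\|_\infty\le CK^{-1/2}\|v\mathbf 1_I\|_n.$$
Pairwise independence and $\mathbb E\mathsf Mv=v$ now give
$$\mathbb E\|P_j(\mathsf Mv-v)\|_n^2\le U\sum_I\|P_j(v\mathbf 1_I)\|_n^2\le\frac CS\|v\|_n^2.\tag{13}$$

Condition on all the data. Put $e:=PY-m^0-\sum_kv_k$, with initial value $e_0$. Each update has the form
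$$v_j\leftarrow v_j+P_je-\epsilon,\qquad e\leftarrow(I-P_j)e+\epsilon,\qquad\epsilon:=P_j\sum_{k\ne j}(\tilde v_k-v_k).$$
Let $A$ be the largest value of $(\mathbb E\|v_j\|_n^2)^{1/2}$ over all coordinates and updates. By (13), every $\epsilon$ has root mean square norm at most $CA/\sqrt S$. By Lemma D.1, the root mean square norm of $e$ during cycle $t$ is at most
$$(1-c)^{t-1}\|e_0\|_n+CA/\sqrt S.$$
Summing the increments of $v_j$ gives $A\le C\|e_0\|_n+Ct_0A/\sqrt S$. Thus $A\le C\|e_0\|_n$ for large $S$, and the final error satisfies $\mathbb E\|e\|_n^2\le C\|e_0\|_n^2/S$.

Finally, Lemma D.1 and (12), applied to both partitions, give $\mathbb E\|e_0\|_n^2\le C\{(\ell/S)^{2\alpha}+K/N\}$. Since $\hat m=PY-e$, the result follows from (9) and (12). ∎

### D.2 Transformer Construction

**Lemma D.3.** *Let $S$ be a power of four and $U$ a power of two, with $1/h\le n$. The following predictions, clipped to $[-1,1]$, can be computed to accuracy $1/n$ with $B=n^C$.*

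*(a) On (9), with $\ell=1$: the value of $PY$ at the query, using softmax attention with $d_e,d_{\rm ffn}\le C$ and $L\le C\log^2n$.*

*(b) On (9) and (11), with $\mathcal C$ the cube containing the query: the value of $\hat m$ at the query, using linear attention with $d_e,d_{\rm ffn}\le C\sqrt S$ and $L\le C\log^3n$.*

*Each assertion may fail on a further event of probability at most $1/n$. In (b), the subsampling variables are stored in the weights.*

*Proof.* **Tokenwise operations.** Since $t=t_+-(-t)_+$, a feed-forward layer can overwrite coordinates. It can also multiply $t\in[-B,B]$ exactly by a flag $\omega\in\{0,1\}$, through
$$\omega t=\{t-B(1-\omega)\}_+-\{-t-B(1-\omega)\}_+.$$
Equality of integers $k,k'$ is tested by $(1-|k-k'|)_+$.

For any fixed $C'$, products of polynomially bounded numbers can be computed to accuracy $n^{-C'}$ at constant width and depth $O(\log n)$ (Yarotsky, 2017, Proposition 3). The same depth extracts integer and fractional parts, by successive comparisons with powers of two using ramps of slope $n^{C'}$. This extraction is exact unless the input lies within $n^{-C'}$ of an integer.

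For large $C'$, all required bin indices, rescaled coordinates and selection flags are therefore exact with probability at least $1-1/n$. A matrix of fixed size with eigenvalues in $[c,C]$ can be inverted to accuracy $n^{-C'}$ by its Neumann series, using $O(\log^2n)$ blocks.

**Grouping.** Suppose that each token has an integer key $\kappa_i$, a flag $\omega_i$ and a value $t_i$. Softmax attention with scores
$$-n\{(\kappa_i-\kappa_{i'})^2+1-\omega_{i'}\}$$
returns the average value over flagged tokens with the same key, up to exponentially small error, provided that such a token exists. After discarding the term depending only on $i$, these scores are bilinear in the features $1,\kappa,\kappa^2,\omega$. It suffices to approximate $\kappa^2$ within $1/4$, since equal keys receive equal approximations.

For linear attention and $S$ possible keys, write each key as a pair $(\kappa',\kappa'')$ of indices with $\sqrt S$ possible values each. Feed-forward layers of width $O(\sqrt S)$ form the unit vectors $e_{\kappa'}$ and $e_{\kappa''}$. Use $e_{\kappa'}$ as both attention query and attention key, and $\omega te_{\kappa''}$ as value. Token $i$ receives
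$$\sum_{i':\kappa'_{i'}=\kappa'_i}\omega_{i'}t_{i'}e_{\kappa''_{i'}}.$$
Selecting coordinate $\kappa''_i$ gives exactly the sum over flagged tokens with its key. In particular, the query can broadcast its bin indices, so that each example can test whether it lies in $\mathcal C$.

**Backfitting.** A projection requires a bounded number of these groupings, to obtain the Gram matrix and right-hand side in each bin. It then requires one inversion and a bounded number of products. The query is unflagged but receives the results.

In (a), the inverses are computed once. By Lemma D.1, $O(\log n)$ cycles suffice, and each takes $O(\log n)$ blocks.

In (b), the coarse stage uses $S$ keys. In the second stage, $\tilde v_j$ requires $v_j$ only on the selected fine bins. We flag their examples and use the coarse index as key. During the last cycle, one extra projection per coordinate evaluates $v_j$ on the fine bin containing the query. There are $O(\log n)$ projections, each taking $O(\log^2n)$ blocks.

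It remains to control rounding. By (9) and (10), each $P_j$ has bounded norm on $L^\infty$, as do the coarse projections. By (11), so does $P_j\mathsf M$ when $\mathsf M$ acts on a different coordinate. Over $O(\log n)$ updates, the intermediate values and the amplification of errors are thus bounded by $n^C$, with $C$ independent of $C'$. Choose $C'$ large, and then choose $B$ so that clipping is inactive. ∎

## Appendix E. Proofs of Main Results

We first record the classical bound. Take uniform covariates, responses $\pm1$, and $m=m_1$ as in (4), with $h\asymp n^{-1/(2\alpha+1)}$. Changing one sign changes the law of the context by relative entropy at most $Cnh\delta^2$, which is small for small $c_0$. Assouad's argument (Tsybakov, 2009, Chapter 2) shows that this task distribution $\Pi^0$ satisfies
$$\mathcal E_{\Pi^0}(g)\ge cr_1\quad\text{for every }g.\tag{14}$$

For the distributions of Appendix C, let $\mathcal X:=\{x:\{x_1/h\}\in[1/4,3/4]\}$, which has volume $1/2$. For $x\in\mathcal X\cap T$, let $F_x$ be $\{g(\mathcal D_n,x)-\sum_{j\ge2}m_j(x_j)\}/\delta$, clipped to $[-1,1]$. Then
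$$\{g(\mathcal D_n,x)-m(x)\}^2\ge\delta^2(F_x-\theta_T)^2.\tag{15}$$
Apart from $g$, the product $\theta_TF_x$ depends on at most $3d$ signs. Also, (3) gives $\delta\ge cn^{-1/2}$.

*Proof of Theorem 3.1.* Fix $b\le2n$, and put $\lambda:=\log n$ and $b':=\lceil b+\lambda+3d\rceil$. Use Appendix C with
$$(d_0,Q)=(d,\lambda b'^2)\qquad\text{or}\qquad(d_0,Q)=(2,\lambda\sqrt{b'}).$$

Suppose first that (3) holds. If $g$ has cost at most $b$, then $F:=(1+\theta_TF_x)/2$ can be evaluated to accuracy $Cn^{-3/2}$ with $b'$ bits. Apply Proposition C.1 with $\mathcal T=\{T\}$. Part (i) gives $\mathbb E^*F\le1/2+o(1)$. Part (ii) then gives $\mathbb E(\theta_TF_x)\le o(1)$, uniformly in $x\in\mathcal X$.

Hence $\mathbb E(F_x-\theta_T)^2\ge1/2$. Every task has density at least $c_X$, so integrating (15) shows that the excess risk is at least $ch_*^{2\alpha}$. If (3) fails, the same bound holds under $\Pi^0$ by (14).

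By (2), the two choices give the third and second terms of the theorem respectively. Let $\Pi_n$ give weight $1/2$ to $\Pi^0$, and divide the remaining weight equally between the distributions above as $b$ ranges over powers of two. This costs one further logarithmic factor. For $b>n$, the theorem follows from (14) alone. ∎

*Proof of Theorem 3.2.* Put $v:=W\log(nB)$, $\lambda:=\lceil v^3\rceil$, $b:=\lceil v^8\rceil$, $d_0:=d$ and $Q:=\lambda b^2$. By (2), $r_dv^{-C}\le h_*^{2\alpha}\le r_d$. If (3) fails, use $\Pi^0$. We may also use $\Pi^0$ if $\lambda>1/h$, since then $v\ge n^c$.

Otherwise, choose a uniformly random set $\mathcal T$ of $\lambda$ strips, and a uniform point $x_T\in\mathcal X\cap T$ in each. Fix $g\in\mathcal F_{\rm lin}$ and define
$$\bar F:=\lambda^{-1}\sum_{T\in\mathcal T}\theta_TF_{x_T},\qquad F:=\min\{(4\bar F-2)_+,1\}.$$
Given the points, Lemma A.1(a) evaluates $F$ to accuracy $e^{-\lambda}/n$ with $Cv^7\le b$ bits. Proposition C.1(i) and Hoeffding's inequality give $\mathbb E^*F\le Ce^{-c\lambda}$. Part (ii) then gives $\mathbb EF\le Ce^{-c\lambda}$.

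Let $\zeta$ collect the signs $a$ and all Gaussian coefficients in the original construction. The conditional task distribution $\Pi_\zeta$ has a single covariate density. Suppose that $\mathcal E_{\Pi_\zeta}(g)\le c_1\delta^2$, for a small constant $c_1$. Then (15) gives $\mathbb E(1-\bar F\mid\zeta)\le1/8$, and so $\mathbb E(F\mid\zeta)\ge1/2$. It follows that
$$\mathbb P\{\mathcal E_{\Pi_\zeta}(g)\le c_1\delta^2\}\le Ce^{-c\lambda}.$$

By Lemma A.1(b), the class has a $(1/n)$-cover of size at most $\exp(Cv^2)$. A union bound gives one $\zeta$ for which every member of the cover has risk above $c_1\delta^2$. Since $1/n=o(\delta)$, every member of the class has risk at least $c\delta^2$ under this $\Pi_\zeta$. ∎

*Proof of Theorems 3.3 and 3.4.* Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal F$ in supremum norm. For responses and predictors bounded by one, the least squares oracle inequality gives
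$$\mathbb E\,\mathcal E_\Pi(\hat g_\Gamma)\le2\inf_{g\in\mathcal F}\mathcal E_\Pi(g)+\frac{C\{1+\log\mathcal N(1/\Gamma)\}}\Gamma;\tag{16}$$
see Györfi et al. (2002, Theorem 11.4) and its use in Ching et al. (2026, Appendix D). By Lemma A.1(b), the assumptions on $\Gamma$ make the last term $O(r_1)$ and $O(r(S))$ respectively. It remains to bound the infimum.

For softmax attention, take $\ell=1$ and $K\asymp n^{1/(2\alpha+1)}$. Then (9) fails with probability $O(1/n)$. Lemma D.3(a) and (12) give a transformer with risk $O(r_1)$.

For linear attention, we may assume that $S\le n^{2\alpha/(2\alpha+1)^2}$, since $r(S)$ is constant beyond this value. Change $S$ by a bounded factor so that it is a sufficiently large power of four. Choose dyadic $U\ge1$ and $\ell\le1$ with
$$U\asymp S^{1/(2\alpha)},\qquad\ell^{2\alpha+d}\asymp n^{-1}S^{(2\alpha+1)^2/(2\alpha)}.$$
Then
$$h^{2\alpha}\asymp K/N\asymp S^{-1}(\ell/S)^{2\alpha}\asymp r(S).$$
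Moreover, $N/K^2\asymp h^{1-2\alpha}/\ell\ge n^c$, because $\alpha>1/2$. Thus (9) and (11) fail with probability $O(1/n)$ for each cube.

Apply Lemmas D.2 and D.3(b), and sum over cubes. Averaged over the subsampling variables, the resulting transformer has excess risk $O(r(S))$. Some fixed value of these variables therefore achieves this bound under $\Pi$, and (16) completes the proof. ∎

*Proof of Corollary 3.5.* For $W\le n$, the cost (1) is at most $W$ times a power of $\log n$. The transformer in Theorem 3.4 has $O(S\log^3n)$ parameters. Ignoring logarithms, the second term in Theorem 3.1 equals $r_1$ at $b=n^{2\alpha/(2\alpha+1)^2}$, and $r(S)$ reaches $r_1$ at the same value. This proves (a). For $d=2$, the first two terms of Theorem 3.1 match $r(b)$ up to logarithmic factors, which proves (b). ∎
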